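# Distributed estimation of the extreme value index from heterogeneous machines: how many results must be transmitted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer estimators of a positive extreme value index ask each machine for a fixed number of results and assume that every machine has a well-behaved tail. We assume a Hall-type expansion for the pooled distribution only, and determine up to constant factors how much must then be transmitted in one round. Let $N$ observations be stored on $m$ machines, with $m$ polynomially smaller than the optimal number of exceedances, and count $\log_2N$ bits as one result. If the heterogeneity is unrestricted and the order of the remainder in the expansion is known, then of order $\log m$ results per machine are necessary and sufficient for the oracle rate. If that order is unknown, any fixed number of results loses a power of $N$, even with two machines. We also obtain the answer for intermediate degrees of heterogeneity. Finally, under a two-term expansion and with $m\to\infty$, $O(\log m)$ results yield the limit law of the oracle bias-corrected Hill estimator, however an i.i.d. sample is allocated to the machines.

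## 1 Introduction

Let $F$ be a distribution function whose tail $1-F$ is regularly varying with index $-1/\gamma$, where $\gamma>0$ is the *extreme value index*. The standard estimator of $\gamma$ is that of Hill (1975). Its accuracy is limited by the distance between $F$ and a Pareto distribution. The resulting optimal rates were found by Hall and Welsh (1984) and Drees (2001), and the adaptive rates by Carpentier and Kim (2015). When the deviation from the Pareto tail has a regular form, it can be removed by bias correction, see e.g. de Haan, Mercadier and Zhou (2016).

Suppose that $N$ observations are held by $m$ machines and cannot be combined. In a divide-and-conquer (DC) algorithm, each machine sends one short message to a central machine. The benchmark is the *oracle*, which has the combined sample. Chen, Li and Zhou (2022) average local Hill estimators. Chen, Li and Zhou (2021a), the starting point of this paper, show that five results per machine reproduce the limit law of the oracle bias-corrected estimator. They require a fixed number of results because the owners of the data, such as insurers, wish to disclose as little as possible. Further work treats tail processes (Chen, Li and Zhou, 2021b), weighted pooling (Daouia, Padoan and Stupfler, 2021) and tail index regression (Geng et al., 2026).

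Averaging local estimators requires each machine to have a nearly Pareto tail at the threshold it uses. Chen, Li and Zhou (2021a, Section 5) observe that insurers specialize in different market segments. They accommodate this through asymptotically proportional tails, with further conditions that exclude any additional bias. The oracle needs less, since for independent observations it is the average distribution that matters (Einmahl and He, 2023). Claims in a market may follow a power law closely while the share of each insurer varies irregularly with the claim size.

In this paper, we ask whether a fixed number of results still suffices when only the pooled distribution is regular. We count $\log_2 N$ bits as one result. Under a Hall-type expansion with any fixed number of unknown bias terms, and the growth condition (3) on $m$, Theorem 1 gives matching upper and lower bounds over all DC algorithms. It has the following consequences.

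- Suppose that the order of the remainder is known. With unrestricted heterogeneity, of order $\log m$ results are necessary and sufficient for the oracle rate. A fixed number therefore suffices if and only if $m$ stays bounded.
- In the same setting, if each local tail is within a constant factor of the pooled tail, a fixed number suffices. The local tails need not be proportional or regularly varying.
- If the order of the remainder is unknown and the heterogeneity is unrestricted, any fixed number of results loses a power of $N$, already for $m=2$.

Theorem 2 recovers the limit law of Chen, Li and Zhou (2021a) with $O(\log m)$ results. It assumes a two-term expansion and $m\to\infty$, and it allows any allocation of an i.i.d. sample, including one that depends on the data.

Our machines send only a few middle binary digits of their exceedance counts. The central machine recovers the leading digits of the pooled counts from the regularity of the pooled tail. Computing a sum from residues goes back to Körner and Marton (1979); see Krithivasan and Pradhan (2009) and Tavildar, Viswanath and Wagner (2010) for real-valued sources. Ordentlich et al. (2018) undo modular reduction by prediction, and a cost of $\log m$ bits per party for testing sums appears in Viola (2015). Our lower bound combines the perturbation of Hall and Welsh (1984) with the projection argument behind Stam's inequality (Stam, 1959; Blachman, 1965), applied at many noise levels at once. For communication lower bounds with identically distributed machines, see Duchi et al. (2014) and, on adaptation, Szabó and van Zanten (2020).

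Section 2 describes the model and the algorithm. Section 3 states the main results, and Section 4 discusses their scope. All proofs are in the Appendix.

Throughout, $c$ and $C$ denote positive constants that depend only on the fixed parameters of the model, and $a\asymp b$ means $cb\le a\le Cb$.

## 2 Model and methodology

### 2.1 The model

Machine $j$ holds $n=N/m$ observations from $F_j$, and all observations are independent. Write
$$F=\frac1m\sum_{j=1}^mF_j,\qquad S(t)=1-F(e^t),\qquad S_j(t)=1-F_j(e^t).$$
Fix an integer $r\ge0$ and constants $0<\alpha_-<\alpha_+$, $0<\beta_-\le\beta_+$ and $D\ge8$. For $\beta\in[\beta_-,\beta_+]$, let $\mathcal H(\beta)$ be the class of $F$ such that
$$\Big|S(t)-\sum_{i=0}^rc_ie^{-\alpha(1+b_i)t}\Big|\le De^{-\alpha(1+\beta)t},\qquad t\ge0,\tag{1}$$
for some $\alpha\in[\alpha_-,\alpha_+]$, $b_0=0$, $c_0,b_1,\dots,b_r\in[1/D,D]$ and $c_1,\dots,c_r\in[-D,D]$. All of $\alpha$, $c_i$ and $b_1,\dots,b_r$ are unknown, and $\gamma=1/\alpha$. The classes decrease as $\beta$ increases.

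The case $r=0$ is the usual second order class. The case $r=1$ is the Hall-type form of the third order condition used for bias correction, with second order parameter $\rho=-b_1$ when $c_1\neq0$ and $b_1<\beta$. The optimal number of exceedances is of order
$$K_\beta=N^{2\beta/(2\beta+1)},$$
and the oracle rate is $K_\beta^{-1/2}$. Write $K_\pm=K_{\beta_\pm}$. We say that $\beta$ is *known* if $\beta_-=\beta_+$, and *unknown* otherwise.

We measure heterogeneity by a number $R\in[2,\infty]$, which may depend on $N$, such that
$$R^{-1}S(t)\le S_j(t)\le RS(t),\qquad t\ge0,\quad 1\le j\le m.\tag{2}$$
For $R=\infty$ there is no restriction. Put $\bar R=\min(R,N)$. For a fixed $\eta>0$, assume that
$$2\le m\le K_-N^{-4\eta}.\tag{3}$$

In a *DC algorithm with $B$ bits*, machine $j$ sends a message $M_j\in\{0,1\}^B$. The message may depend on its data, on private randomness and on a random variable $W$ shared by all parties. The estimator $\hat\gamma$ is any function of $(M_1,\dots,M_m,W)$. We say that the algorithm transmits $B/\log_2N$ *results*. Some limit on precision is needed, because several real numbers can be interleaved into one. With this convention, a count, or a bounded statistic given to precision $1/N$, takes $O(1)$ results.

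An algorithm *attains the loss* $\Lambda$ if
$$\mathbb P\big(|\hat\gamma-\gamma|\le\Lambda K_\beta^{-1/2}\big)\ge9/10\tag{4}$$
for every $\beta\in[\beta_-,\beta_+]$ and all $F_1,\dots,F_m$ satisfying (2) with $F\in\mathcal H(\beta)$. Let $d^*(\Lambda)$ be the smallest number of results with which this is possible. A bounded loss means that the oracle rate is attained.

### 2.2 Transmitting the middle digits

The algorithm has two tuning parameters, $h\ge1$ and $x\ge1$. Put
$$p=2r+2,\qquad \Gamma=e^{C_1h},\qquad\Theta=9\Gamma x,\qquad L=\lceil2\log N/(\alpha_-h)\rceil,$$
where $C_1$ is the constant in Lemma 1. Let $N_{j,l}$ be the number of observations above $e^{lh}$ on machine $j$, and let $N_l=\sum_jN_{j,l}$. For $F$ as in (1), set
$$\nu_l=Ne^{-\alpha lh},\qquad\sigma_l=\max(\nu_l,K_-)^{1/2}.$$
Call an array of counts *typical for $F$* if
$$|N_l-NS(lh)|\le x\sigma_l\quad\text{for all } l \text{ with }\nu_l\le K_+.\tag{5}$$

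The basic algorithm has two steps.

1. For $0\le l<L$, machine $j$ sends the binary digits of $N_{j,l}$ whose place values lie in $[\sqrt{K_-}/m,\ \Theta\sqrt{K_+}]$.
2. The central machine calls $\beta'\in[\beta_-,\beta_+]$ feasible if some $F'\in\mathcal H(\beta')$ has a typical array that would produce the messages received. It takes a feasible $\beta'$ within $1/\log N$ of the supremum of the feasible values, and reports the extreme value index of a corresponding $F'$. If no value is feasible, it reports 1.

When $\beta$ is known and $h,x$ are constants, Step 1 sends $O(\log m)$ digits at each of $O(\log N)$ thresholds. The omitted low digits contribute $O(\sqrt{K_\beta})$ to a pooled count, which is the order of the sampling noise at the optimal threshold. The omitted high digits are not needed because, above that threshold, (1) determines each pooled count up to $O(\sqrt{K_\beta})$ from the counts at the next $p$ thresholds.

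## 3 Main results

### 3.1 The number of results needed

**Theorem 1.** There are constants $\Lambda_0>1$ and $\varepsilon_0>0$ such that the following holds for all large $N$, uniformly in $m$ satisfying (3), $R\in[2,\infty]$ and $\Lambda_0\le\Lambda\le N^{\varepsilon_0}$.

(i) If $\beta$ is known, then
$$d^*(\Lambda)\asymp1+\frac{\log m}{\log\Lambda}\cdot\frac{\log\bar R}{\log N}.$$

(ii) If $\beta$ is unknown and $\Lambda\ge\log\log N$, then
$$d^*(\Lambda)\asymp1+\frac{\log m+\log\bar R}{\log\Lambda}.$$
The lower bound in (ii) does not require $\Lambda\ge\log\log N$.

Solving these relations for $\Lambda$ gives the accuracy available with a given budget.

**Corollary 1.** Assume (3), let $R=\infty$, and allow $d\ge d_0$ results, where $d_0$ is a sufficiently large constant. For large $N$, the following holds.

(i) If $\beta$ is known, the infimum $\Lambda^*$ of the attainable losses $\Lambda\ge\Lambda_0$ satisfies $\log\Lambda^*\asymp1+(\log m)/d$.

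(ii) If $\beta$ is unknown, the infimum $\Lambda^*$ of the attainable losses $\Lambda\ge\log\log N$ satisfies $\log\Lambda^*\asymp\log\log\log N+(\log N)/d$.

**Remark 1.** For known $\beta$, a fixed number of results attains the oracle rate if and only if
$$\log m\cdot\log\bar R=O(\log N).$$
Thus many similar machines are harmless, and so are a few very different ones. The cost arises when the machines are both numerous and different.

**Remark 2.** The distributions in the lower bound satisfy $F_j=F$ beyond a point of polynomial size in $N$. The bound therefore persists if all machines are known to have the same extreme value index and eventually identical tails, with no control on where the tails start to agree.

### 3.2 An asymptotically unbiased estimator under arbitrary allocation

Now let $X_1,\dots,X_N$ be i.i.d. from $F$ and let them be allocated to the machines by an arbitrary rule. The rule may depend on the data, and the local sample sizes may differ. Take $r=1$, let $\beta$ be known, and write $K=K_\beta$. Let $k$ be a target number of exceedances. For $a=0,1,2$, define
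$$T_a(l)=\sum_{i=1}^N(\log X_i-l)^a\,\mathbf 1\{X_i>e^l\},$$
and let $T_{j,a}(l)$ be the contribution of machine $j$.

1. Run the basic algorithm with $h=1$ and $x=\min(m,K/k,\log N)^{1/4}$. From the parameters of the selected $F'$, put $\hat\rho=-b_1'$, $\hat\lambda_0=e^{-\alpha'}$ and $\hat\lambda_1=e^{-\alpha'(1+b_1')}$.
2. In the same message, machine $j$ sends $\lfloor m^2T_{j,a}(l)/\sqrt k\rfloor$ modulo $m^3$, for $a=0,1,2$ and $0\le l<L$. The central machine sums over $j$ and multiplies by $\sqrt k/m^2$. For each $(a,l)$ this gives a residue class modulo $m\sqrt k$.
3. Set $\hat T_a(L)=\hat T_a(L+1)=0$. For $l=L-1,L-2,\dots$, let $\hat T_a(l)$ be the member of its residue class closest to
$$\frac{(\hat\lambda_0+\hat\lambda_1)\hat T_a(l+1)-\hat T_a(l+2)}{\hat\lambda_0\hat\lambda_1}.$$
Stop at the first $l$ with $\hat T_0(l)>k$, and put $\hat l=l+1$.
4. With $\hat\mu_a=\hat T_a(\hat l)/\hat T_0(\hat l)$, report
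$$\tilde\gamma=\hat\mu_1-\frac{\hat\mu_2-2\hat\mu_1^2}{2\hat\mu_1}\cdot\frac{1-\hat\rho}{\hat\rho}.$$

If a step is undefined, set $\hat l=L$ and $\tilde\gamma=1$. The formula in Step 4 is that of de Haan, Mercadier and Zhou (2016) and Chen, Li and Zhou (2021a).

**Theorem 2.** Let $r=1$, and let $F\in\mathcal H(\beta)$ be fixed, with $c_1\ne0$ and $b_1<\beta$. Put $\rho=-b_1$. Assume that $m\le N$ and that, as $N\to\infty$,
$$m\to\infty,\qquad k\to\infty,\qquad\sqrt k\,(k/N)^{\min(\beta,\,2b_1)}\to0.$$
The algorithm transmits $O(\log m)$ results. For every allocation rule, the number $\hat k=T_0(\hat l)$ of exceedances used lies in $[ck,k]$ with probability tending to one, and
$$\sqrt{\hat k}\,(\tilde\gamma-\gamma)\xrightarrow{d}N\big[0,\ \gamma^2\{1+(\rho^{-1}-1)^2\}\big].$$

**Remark 3.** This is the limit law in Theorem 2 of Chen, Li and Zhou (2021a), with $\hat k$ in place of their total number of exceedances. We use the Hall-type expansion (1) where they use a general third order condition. In return, we assume nothing about the allocation. For example, the sample may be sorted and cut into consecutive blocks.

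## 4 Discussion

We comment on three aspects of the results.

First, for known $\beta$ the growth in Theorem 1 is caused by the restriction to one round. Suppose that two rounds are allowed, and take $h=1$. Each machine first sends its nonzero counts rounded up to powers of two. This monotone sequence takes $O(\log N)$ bits. The central machine announces a level at which the pooled count is of order $K_\beta$, and collects exact counts at $p$ consecutive levels. By Lemma 1, these give the oracle rate, with $O(1)$ results in total.

Second, unequal message lengths do not help. The lower bound uses only $\lfloor m/2\rfloor$ machines and bounds their average message length. Choosing the machines with the shortest messages shows that it holds for the average over all machines.

Third, some questions remain open. We determine orders of magnitude and not constants, and we make no claim about finite sample performance or the computing time of the search in Section 2.2. For unknown $\beta$, even the oracle incurs a loss of order $(\log\log N)^{\beta/(2\beta+1)}$ (Carpentier and Kim, 2015). The upper bound in Theorem 1(ii) does not cover losses between this order and $\log\log N$. Our lower bounds do not apply to identically distributed machines.

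## Appendix A Proofs

### A.1 Preliminary

**Lemma 1.** Let $F,F'\in\mathcal H(\beta)$ with $\alpha\le\alpha'$, and let $h\ge1$. Put $\nu_l=Ne^{-\alpha lh}$ and $u_l=N\{S(lh)-S'(lh)\}$, where $S'$ corresponds to $F'$. There is a constant $C_1$ such that, with $\Gamma=e^{C_1h}$, whenever $\nu_l\le K_\beta$,
$$|u_l|\le\Gamma\Big(\max_{1\le i\le p}|u_{l+i}|+\sqrt{\nu_l}\Big),\tag{6}$$
$$\nu_l(\alpha'-\alpha)\le\Gamma\Big(\max_{0\le i<p}|u_{l+i}|+\sqrt{\nu_l}\Big).\tag{7}$$

*Proof.* We use annihilating polynomials, as in Prony's method. Put $\lambda_i=e^{-\alpha(1+b_i)h}$, define $\lambda_i'$ likewise, and let
$$\bar u_l=N\sum_{i=0}^r\{c_i\lambda_i^l-c_i'(\lambda_i')^l\}.$$
If $\nu_l\le K_\beta$, then (1) gives $|u_{l+i}-\bar u_{l+i}|\le2D\nu_l(\nu_l/N)^\beta\le2D\sqrt{\nu_l}$ for all $i\ge0$.

Let $\mathsf E$ be the shift $l\mapsto l+1$. The operator $\prod_{i=0}^r(\mathsf E-\lambda_i)(\mathsf E-\lambda_i')$ annihilates $\bar u$. Its constant coefficient is at least $e^{-Ch}$, and the absolute values of its coefficients sum to at most $2^p$. This proves (6).

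If the factor $\mathsf E-\lambda_0$ is omitted, the operator maps $\bar u_l$ to
$$c_0\nu_l(\lambda_0-\lambda_0')\prod_{i=1}^r(\lambda_0-\lambda_i)(\lambda_0-\lambda_i').$$
For $i\ge1$ we have $\lambda_i,\lambda_i'\le\lambda_0e^{-\alpha_-/D}$, so each factor in the product is at least $e^{-Ch}$. Also $\lambda_0-\lambda_0'\ge e^{-\alpha_+h}(\alpha'-\alpha)$. This proves (7). ∎

**Lemma 2.** In the setting of Lemma 1, let $(N_{j,l})$ and $(N_{j,l}')$ be typical for $F$ and $F'$, respectively. Let $\sigma_l=\max(\nu_l,K_-)^{1/2}$, and let $l_*$ be the first $l$ with $\nu_l\le K_\beta$. Suppose that, for some $l_1\ge l_*$,

(a) $|u_l|\le4x\sigma_l$ for $l_1\le l<l_1+p$;

(b) for $l_*\le l<l_1$ and all $j$, the binary digits of $N_{j,l}$ and $N'_{j,l}$ with place values in $[\sigma_l/m,\Theta\sigma_l]$ agree.

Then $|u_l|\le4x\sigma_l$ for $l_*\le l<l_1+p$, and $\alpha'-\alpha\le5\Gamma xe^{\alpha_+h}K_\beta^{-1/2}$.

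*Proof.* We use downward induction on $l$. If the bound holds at $l+1,\dots,l+p$, then (6) gives $|u_l|\le5\Gamma x\sigma_l$, because $\sigma_l$ is nonincreasing. Both arrays satisfy (5) with this $\sigma_l$, since $\alpha\le\alpha'$. Hence $|N_l-N_l'|\le7\Gamma x\sigma_l$.

Let $Q$ be the smallest power of two exceeding $\Theta\sigma_l$. By (b), each $N_{j,l}-N'_{j,l}$ is within $2\sigma_l/m$ of a multiple of $Q$. So $N_l-N_l'$ is within $2\sigma_l$ of a multiple of $Q$. That multiple is at most $9\Gamma x\sigma_l<Q$ in absolute value and must be zero. Therefore $|N_l-N_l'|\le2\sigma_l$, and (5) gives $|u_l|\le4x\sigma_l$.

The last assertion follows from (7) at $l_*$, where $\nu_{l_*}>K_\beta e^{-\alpha_+h}$ and $\sigma_{l_*}\le\sqrt{K_\beta}$. ∎

The next lemma drives the lower bound. Let $\mathcal K$ be a finite set, let $G_1,\dots,G_s$ be independent standard normal vectors in $\mathbb R^{\mathcal K}$, and put $G=\sum_jG_j$. Let $W$ be independent of these vectors. Let $M_j\in\{0,1\}^B$ be generated from $(G_j,W)$ and independent private randomness. For $\kappa\in\mathcal K$, take numbers $0<v_0\le\tau_\kappa^-<\tau_\kappa^+\le1/250$ and define
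$$v_\kappa(\tau)=\begin{cases}v_0,&\tau<\tau_\kappa^-,\\ \min(\tau,\tau_\kappa^+),&\tau\ge\tau_\kappa^-.\end{cases}\tag{8}$$

**Lemma 3.** Suppose that for every $\kappa$ and every $\tau\in[\tau_\kappa^-,\tau_\kappa^+]$ there is an integer $1\le g\le s$ with the following property. If $\zeta\sim N(0,g\operatorname{diag}v(\tau))$ is independent of all the above, then some possibly randomized function of $(G+\zeta,M_1,\dots,M_s,W)$ equals the sign of $\zeta_\kappa$ with probability at least $7/8$. Then
$$B\ge\frac1{500}\sum_{\kappa\in\mathcal K}\log(\tau_\kappa^+/\tau_\kappa^-).$$

*Proof.* For a vector $v$ of positive variances, let $\zeta_j\sim N(0,\operatorname{diag}v)$ be independent of each other and of all the above. Put
$$q_{j\kappa}(v)=v_\kappa^{-1}\,\mathbb E\big[\mathbb E(\zeta_{j\kappa}\mid G_j+\zeta_j,M_j,W)^2\big].$$

First fix $\kappa,\tau,g$ as in the hypothesis, and let $\hat s\in\{-1,1\}$ be the guess. By the Cauchy–Schwarz inequality,
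$$\mathbb E(\hat s\zeta_\kappa)\ge\sqrt{g\tau}\,\big(\sqrt{2/\pi}-2\sqrt{1/8}\big).$$
Consequently,
$$\mathbb E\big[\mathbb E(\zeta_\kappa\mid G+\zeta,M_1,\dots,M_s,W)^2\big]\ge g\tau/125.\tag{9}$$

For a set $J$ of $g$ indices, represent $\zeta$ as $\sum_{j\in J}\zeta_j$ with $v=v(\tau)$. The left side of (9) can only increase if we condition on $W$, on $(G_j+\zeta_j,M_j)$ for $j\in J$, and on $(G_j,M_j)$ for $j\notin J$. The conditional expectation then becomes
$$\sum_{j\in J}\mathbb E(\zeta_{j\kappa}\mid G_j+\zeta_j,M_j,W).$$
Given $W$, these terms are independent and centered. The second moment of the sum is therefore $\tau\sum_{j\in J}q_{j\kappa}(v(\tau))$. Averaging over $J$ yields
$$\frac1s\sum_{j=1}^sq_{j\kappa}(v(\tau))\ge\frac1{125},\qquad\tau\in[\tau_\kappa^-,\tau_\kappa^+].\tag{10}$$

Next consider the conditional mutual information $i_j(v)=I(M_j;G_j+\zeta_j\mid W)$. It lies in $[0,B\log2]$ and is nonincreasing in each $v_\kappa$. It equals $\frac12\sum_\kappa\log\{2\pi e(1+v_\kappa)\}$ minus the differential entropy of $G_j+\zeta_j$ given $(M_j,W)$. By de Bruijn's identity (Stam, 1959), the derivative of that entropy in $v_\kappa$ is half the expected square of the $\kappa$-th component of the conditional score. This component is $-\mathbb E(\zeta_{j\kappa}\mid G_j+\zeta_j,M_j,W)/v_\kappa$. Thus
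$$-v_\kappa\frac{\partial i_j}{\partial v_\kappa}=\frac12\Big\{q_{j\kappa}(v)-\frac{v_\kappa}{1+v_\kappa}\Big\}.$$
Integrate along the path (8). Its finitely many jumps can only decrease $i_j$, so
$$B\log2\ge\frac12\sum_\kappa\int_{\tau_\kappa^-}^{\tau_\kappa^+}\{q_{j\kappa}(v(\tau))-\tau\}\frac{d\tau}\tau.$$
Average over $j$, and use (10) and $\tau\le1/250$. ∎

### A.2 Proofs for Section 3

#### Proof of Theorem 1: upper bounds

We have $\operatorname{Var}N_l\le NS(lh)\le C\nu_l$, and $\nu_l$ decreases geometrically. By Chebyshev's inequality, (5) fails at some level with $\nu_l\le K_-$ with probability at most $C/x^2$.

For known $\beta$ there are no other levels to consider, and we take $x$ to be a large constant. For unknown $\beta$ there are $O(\log N)$ further levels. By Bernstein's inequality each fails with probability at most $2e^{-cx^2}$, where we take $x=(\log\log N)^{2/3}$. In both cases (5) holds with probability at least $19/20$. Also $x\le\Lambda^{2/3}$, provided that $\Lambda_0$ is large.

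Suppose that the observed array is typical for the true $F\in\mathcal H(\beta)$. Then $\beta$ is feasible. Both $F$ and the selected $F'$ belong to $\mathcal H(\beta'')$, where $\beta''=\min(\beta,\beta')\ge\beta-1/\log N$, so that $K_{\beta''}\ge e^{-2}K_\beta$. We show below that two typical arrays with equal messages satisfy (a) and (b) of Lemma 2, after labelling the distributions so that $\alpha\le\alpha'$. It follows that
$$|\hat\gamma-\gamma|\le xe^{C_2h}K_\beta^{-1/2}$$
for a constant $C_2$. Take $h=\log\Lambda/(3C_2)$. Then the loss is at most $\Lambda$, and $\log\Theta=O(h)$. By the choice of $\Lambda_0$ and $\varepsilon_0$, we may assume that $h\ge1$ and $e^{\alpha_+h}\le N^{\eta/2}$.

*The case $R>N^{\eta/2}$.* Use the basic algorithm. With $l_1=L$, condition (a) holds because $|u_l|\le C/N$ for $l\ge L$. Condition (b) holds because $\sqrt{K_-}\le\sigma_l\le\sqrt{K_+}$ for $l\ge l_*$. The message has $O\{L(\log m+h)\}$ bits for known $\beta$ and $O(L\log N)$ bits for unknown $\beta$. Since $L\asymp\log N/\log\Lambda$ and $\log\bar R\asymp\log N$, these are the stated bounds.

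*The case $R\le N^{\eta/2}$.* Put $\Psi=4DR$ and $K_\circ=K_-N^{-2\eta}$. Add to the definition of a typical array the requirement
$$\Psi^{-1}\le\frac{\max(mN_{j,l},K_\circ)}{\max(\nu_l,K_\circ)}\le\Psi\quad\text{for all } j \text{ and all } l \text{ with }\nu_l\le K_+.\tag{11}$$
At these levels $NS(lh)=c_0\nu_l\{1+o(1)\}$. By (2), $\mathbb E(mN_{j,l})$ is within a factor $2DR$ of $\nu_l$. Moreover, $K_\circ/(mR)\ge N^\eta$ by (3). Chernoff bounds and a union bound show that (11) holds with probability $1-o(1)$. Here, by monotonicity, only the first level with $\nu_l<K_\circ$ needs checking among all such levels. Note that (11) remains true if $K_\circ$ is increased.

For unknown $\beta$, let $y_{j,l}$ be the smallest power of two that is at least $\max(mN_{j,l},K_-)$. Machine $j$ sends the monotone sequence $(y_{j,l})_{l<L}$, which takes $O(\log N)$ bits. For $l<L$, it also sends the digits of $N_{j,l}$ with place values within a factor $2\Psi\Theta m$ of $\sqrt{y_{j,l}}$. By (11), $y_{j,l}$ is within a factor $2\Psi$ of $\sigma_l^2$ for $l\ge l_*$. Thus (a) and (b) hold with $l_1=L$. The message length is $O\{\log N+L(\log m+\log R+h)\}$, as required.

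For known $\beta$, write $K=K_\beta$ and put
$$K'=Ke^{-\alpha_+h}/\Psi,\qquad w=p+\Big\lceil\frac{\alpha_+h+2\log\Psi}{\alpha_-h}\Big\rceil.$$
For large $N$ we have $K'>\Psi K_\circ$. Let $\ell_j$ be the first $l$ with $mN_{j,l}<K'$, capped at $L$. We have $\nu_{l_*}>\Psi K'$, whereas $\nu_{l_*+w}$ and $\nu_L$ are smaller than $K'/\Psi$. So (11) implies $l_*<\ell_j\le l_*+w$.

Machine $j$ sends $\ell_j$. For the levels $l\ge0$ in $[\ell_j-w,\ell_j+2w]$, it sends the digits of $N_{j,l}$ with place values in $[\sqrt K/m,\Theta\sqrt K]$. At the at most $4p$ of these levels with $(l\bmod w)<p$, it sends $N_{j,l}$ in full.

Let $l_1$ be the first multiple of $w$ that is at least $l_*$. The range of every machine contains $[l_*,l_1+p)$, so (b) holds. Also $N_l=N_l'$ for $l_1\le l<l_1+p$, which gives (a) by (5). The message length is
$$O\{\log N+w(\log m+h)\}=O(\log N+\log m\log R/h).\qquad∎$$

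#### Proof of Theorem 1: lower bounds

We give half of the machines random perturbations $G_j$ of a fixed distribution, and let the other half compensate for them. The pooled distribution is perturbed by a vector $\zeta$, one coordinate of which determines $\gamma$. The data of the second half then reveal essentially only $G+\zeta$, so Lemma 3 applies.

A power transformation of the data rescales $\alpha_\pm$ and changes $\Lambda$ by a constant factor. We may thus assume that $\alpha_-<1<\alpha_+$. We use only distributions with $c_1=\dots=c_r=0$. The law of $\log X$ is specified by its density on $[0,\infty)$, with the remaining mass spread uniformly over $[-1,0)$. Write $\pi_\alpha(y)=\alpha e^{-\alpha y}/4$. Fix an algorithm with $B$ bits that attains the loss $\Lambda$.

*Step 1: the index set.* Let $\varepsilon\in(0,\eta/10)$ be a small constant. Put
$$s=\lfloor m/2\rfloor,\qquad s_1=\min(s,N^\varepsilon),\qquad R_1=\min(R,N^\varepsilon),$$
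$$H=\Lambda^{5/\beta_-},\qquad\Delta=2\log(H\Lambda^8),\qquad\Delta'=\log s_1+2\Delta,$$
$$z_0=\frac{\log N}{\beta_-+\beta_++1}-\log H,\qquad\omega=\frac{z_0\log R_1}{30\log N},\qquad y_{\max}=3\log N.$$
Choose $\varepsilon_0$ so that $\Delta\le\varepsilon\log N$. Then $\Delta\asymp\log\Lambda$, $z_0\asymp\log N$ and $\omega\asymp\log\bar R$.

Let $\mathcal K$ consist of the following pairs $\kappa=(t,z)$, with $l$ and $i$ integers.

- For known $\beta$: $t=z_0+l\Delta$ and $z=z_0$, where $0\le l\le\omega/\Delta$.
- For unknown $\beta$: $t=z_0+l\Delta$ and $z=t-i\Delta'$, where $0\le l\le\varepsilon\log N/\Delta$ and $0\le i\le\omega/\Delta'$.

Put $\alpha_\kappa=z/t$, and define $\beta_\kappa$ by $Ne^{-z}=HK_{\beta_\kappa}$. In both cases $0\le t-z\le\omega$, so
$$0\le1-\alpha_\kappa\le\frac{\log R_1}{30\log N}.\tag{12}$$
For small $\varepsilon$ we have $\beta_\kappa\in[\beta_-,\beta_+]$ and $\alpha_\kappa\ge0.99$, and $\alpha_\kappa$ is bounded away from $\alpha_\pm$.

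With $A=N^{-\eta}/m$ and $u=y-t$, define
$$\psi_\kappa(y)=\tfrac14Ae^{-z_0-3(t-z_0)/4}(1-\alpha_\kappa u)e^{-\alpha_\kappa u}\,\mathbf 1\{0\le u<\Delta\}.$$
This function is supported in $[z_0,z_0+2\varepsilon\log N]$, and therefore
$$|\psi_\kappa|\le AN^{2\varepsilon}\pi_1.\tag{13}$$

*Step 2: the variances.* Put
$$w_\kappa=Ae^{z-z_0-3(t-z_0)/4},\qquad V_\kappa=\frac{\Lambda^4}{K_{\beta_\kappa}w_\kappa^2},\qquad\tau_\kappa^-=\frac{V_\kappa}s,\qquad\tau_\kappa^+=\Lambda s_1\tau_\kappa^-.$$
Define $v(\tau)$ by (8), with $v_0=\min_\kappa\tau_\kappa^-/N$. By (3), $\tau_\kappa^+\le3N^{6\varepsilon-2\eta}\to0$.

Fix $\kappa=(t,z)$ and $\tau\in[\tau_\kappa^-,\tau_\kappa^+]$ until Step 6. Write $\alpha=\alpha_\kappa$, $\beta=\beta_\kappa$ and $K=K_\beta$. The integer $g=\lceil V_\kappa/\tau\rceil$ satisfies $1\le g\le s$ and $V_\kappa\le g\tau\le\Lambda^2V_\kappa$. Let $G_j$ and $\zeta$ be as in Lemma 3, and put
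$$\theta=w_\kappa\zeta_\kappa,\qquad\xi=\sum_{\kappa'\ne\kappa}\zeta_{\kappa'}\psi_{\kappa'}.$$
Since $e^{-\beta z}=H^\beta K^{-1/2}$, the standard deviation $\delta$ of $\theta$ satisfies
$$\Lambda^2K^{-1/2}\le\delta\le\Lambda^3K^{-1/2}\le\Lambda^{-2}e^{-\beta z},\qquad Ne^{-z}\delta^2\le H\Lambda^6.\tag{14}$$

As a function of $\kappa'=(t',z')$, the number $V_{\kappa'}$ is proportional to $e^{3t'/2-z'}$. Among indices with a common $t'$, the values $\tau_{\kappa'}^-$ therefore increase by successive factors $e^{\Delta'}=s_1e^{2\Delta}$, while $\tau^+_{\kappa'}/\tau^-_{\kappa'}\le s_1e^\Delta$. Consider the last of these indices with $\tau^-_{\kappa'}\le\tau$, if there is one. An index $q\ge0$ steps before it has $v_{\kappa'}(\tau)\le\tau e^{-q\Delta}$. The remaining indices, at most $\log N$ in number, have $v_{\kappa'}(\tau)\le\tau/N$.

Hence the $v_{\kappa'}(\tau)$ with a common $t'$ sum to at most $2\tau$. Those with $t'=t$ and $\kappa'\neq\kappa$ sum to at most $2\tau e^{-\Delta}$. For $y=t+l\Delta+u$ with $l\in\mathbb Z$ and $0\le u<\Delta$, this gives
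$$\{\mathbb E\xi(y)^2\}^{1/2}\le\delta e^{-z}(1+u)e^{-0.99u}\times\begin{cases}e^{-3l\Delta/4},&l\ne0,\\ e^{-\Delta/2},&l=0.\end{cases}\tag{15}$$
In particular, since $z=\alpha t$, the variable $U=\int_0^t|\xi(y)|e^{\alpha y}dy$ satisfies
$$\mathbb EU\le\delta\,\Delta(1+\Delta)e^{0.01\Delta}\sum_{l\ge1}e^{-0.24l\Delta}\le\delta$$
when $\Lambda_0$ is large. The event
$$\mathcal E=\Big\{|\theta|\le\Lambda\delta,\quad U\le\Lambda\delta,\quad\max_{j,\kappa'}|G_{j\kappa'}|\le\log N,\quad\max_{\kappa'}|\zeta_{\kappa'}|\le m\log N\Big\}$$
thus has probability at least $1-2/\Lambda-o(1)$. On $\mathcal E$, both $|\theta|$ and $U$ are at most $\Lambda^{-1}e^{-\beta z}\le N^{-c}$.

*Step 3: the distributions.* On $\mathcal E$, define the pooled density by
$$f(y)=\begin{cases}\pi_\alpha(y)+\xi(y),&0\le y<t,\\ \pi_\alpha(y)(1+\theta/\alpha)e^{-\theta(y-t)},&y\ge t.\end{cases}$$
For $j\le s$, let $f_j=f$ on $(y_{\max},\infty)$ and
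$$f_j=R_1^{-1/2}\pi_1-m\sum_{\kappa'}G_{j\kappa'}\psi_{\kappa'}\quad\text{on }[0,y_{\max}].\tag{16}$$
Give each of the other machines the density $f_0=(mf-\sum_{j=1}^sf_j)/(m-s)$. The average of the $m$ densities is $f$.

By (13) and $|\mathcal K|\le\log^2N$, we have $f=\pi_\alpha\{1+o(1)\}$ and $f_j=R_1^{-1/2}\pi_1\{1+o(1)\}$ uniformly on $[0,y_{\max}]$. By (12), $0.99\le\pi_\alpha/\pi_1\le R_1^{1/10}$ there. Since $R_1\ge2$, it follows that
$$f/R\le f_j\le f\quad(1\le j\le s),\qquad f\le f_0\le2f$$
on $[0,\infty)$. These functions therefore define distributions, each with mass at least $1/3$ on $[-1,0)$, and (2) holds.

We check (1) with index $\alpha+\theta$ and $c_0=e^{\theta t}/4$. For $y\ge t$ we have $S(y)=c_0e^{-(\alpha+\theta)y}$ exactly. For $0\le y<t$, using $\theta t=o(1)$,
$$\big|S(y)-c_0e^{-(\alpha+\theta)y}\big|\le e^{-\alpha y}\{|\theta|(t-y)+U\}\le\Lambda^{-1}e^{-\alpha y-\alpha\beta t}(1+t-y)\le C\Lambda^{-1}e^{-\alpha(1+\beta)y}.$$
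For large $\Lambda_0$, this is at most $De^{-(\alpha+\theta)(1+\beta)y}$. So $F\in\mathcal H(\beta)$, and (4) applies with $\gamma=1/(\alpha+\theta)$.

*Step 4: an ideal experiment.* Now let machine $j\le s$ have the density (16) on $[0,y_{\max}]$ and no mass above $y_{\max}$. Let each other machine have the density
$$\tilde f_0=\frac1{m-s}\Big\{m\pi_\alpha-sR_1^{-1/2}\pi_1+m\sum_{\kappa'}(G+\zeta)_{\kappa'}\psi_{\kappa'}\Big\}\quad\text{on }[0,y_{\max}],$$
again with no mass above. Whenever one of these formulas fails to define a distribution, use a fixed distribution for that machine. This does not happen on $\mathcal E$.

In this experiment, the messages $M_1,\dots,M_s$ are generated as in Lemma 3, by rules that do not depend on $(\kappa,\tau)$. The data of all other machines can be simulated from $G+\zeta$.

*Step 5: comparison of the experiments.* Work on $\mathcal E$. Moving all mass above $y_{\max}$ to $[-1,0)$ changes the law of the data by at most $NS(y_{\max})=o(1)$ in total variation. After this change, the first $s$ machines have the same law in both experiments.

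On $[0,y_{\max}]$ we have $f_0-\tilde f_0=m\chi/(m-s)$, where $\chi=f-\pi_\alpha-\zeta_\kappa\psi_\kappa-\xi$. This function vanishes on $[0,t)$. For $u=y-t\ge0$,
$$\zeta_\kappa\psi_\kappa(y)=\pi_\alpha(y)\,\theta(1/\alpha-u)\,\mathbf 1\{u<\Delta\}.$$
Since $|\theta|y_{\max}\le1$, Taylor's formula gives
$$|\chi(y)|\le C\pi_\alpha(y)\big\{\theta^2(1+u)^2+|\theta|(1+u)\mathbf 1\{u\ge\Delta\}\big\}+|\xi(y)|.$$
For small $\varepsilon$, we have $\theta^2\le e^{-\Delta}$ on $\mathcal E$. By (14) and (15),
$$N\,\mathbb E\Big[\mathbf 1_{\mathcal E}\int_t^{y_{\max}}\frac{\chi^2}{\pi_\alpha}\Big]\le CNe^{-z}\delta^2\Big\{e^{-\Delta}+\Delta^2e^{-0.99\Delta}+\sum_{l\ge1}e^{-l\Delta/2}\Big\}\le CH\Lambda^6e^{-\Delta/2}=\frac C{\Lambda^2}.$$

The $\chi^2$-divergence for one observation is at most $C\int\chi^2/\pi_\alpha$. On $[0,y_{\max}]$ this uses $f_0\ge\pi_\alpha/2$. On $[-1,0)$ it uses the lower bound $1/3$ on the mass and the Cauchy–Schwarz inequality. The Kullback–Leibler divergence is at most the $\chi^2$-divergence and is additive over observations. By Pinsker's and Jensen's inequalities, the total variation distance between the two experiments, integrated over $\mathcal E$, is at most $C/\Lambda+o(1)$.

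*Step 6: conclusion.* By (4), (14) and Step 5, in the ideal experiment the event
$$\mathcal E\cap\big\{|\hat\gamma-1/(\alpha+\theta)|\le\delta/\Lambda\big\}$$
has probability at least $9/10-C/\Lambda-o(1)$. On this event, $1/\alpha-\hat\gamma$ has the sign of $\zeta_\kappa$ unless $|\theta|\le2\delta/\Lambda$, which has probability at most $2/\Lambda$. For large $\Lambda_0$ and $N$, the sign is therefore guessed with probability at least $7/8$.

All bounds are uniform in $(\kappa,\tau)$, so Lemma 3 yields
$$B\ge|\mathcal K|\log(\Lambda s_1)/500.$$
Note that $\log(\Lambda s_1)\asymp\Delta'\asymp\log\Lambda+\log m$.

For known $\beta$, we have $|\mathcal K|\ge\max(1,\omega/\Delta)$, and so
$$B\ge c\Big(\log\Lambda+\frac{\log m\log\bar R}{\log\Lambda}\Big).$$
An algorithm that attains $\Lambda$ also attains $N^{\varepsilon_0}$, which gives $B\ge c\log N$ as well. This proves (i).

For unknown $\beta$, we have $|\mathcal K|\ge(\varepsilon\log N/\Delta)\max(1,\omega/\Delta')$, and so
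$$B\ge c\,\frac{\log N}{\log\Lambda}\,(\log\Lambda+\log m+\log\bar R).$$
This proves (ii). ∎

#### Proof of Theorem 2

Since $L=O(\log N)$ and $\Theta=O(m)$, the message has $O(\log m\log N)$ bits. Write $b=b_1$, $\lambda_0=e^{-\alpha}$ and $\lambda_1=e^{-\alpha(1+b)}$. The assumptions imply that $k/K\to0$, $x\to\infty$ and $x\sqrt{k/K}\to0$.

First, we handle $\hat\rho$. Condition (5) involves only pooled counts, so it holds with probability $1-O(x^{-2})$ for every allocation. On this event, Lemma 2 with $l_1=L$ gives
$$|\hat\lambda_0-\lambda_0|=O(xK^{-1/2}),\qquad |u_l|\le4x\sqrt K\quad(l_*\le l<l_*+4).$$
In particular $(\alpha-\alpha')l_*\to0$. Hence $Ne^{-\alpha l_*}\asymp K$, whichever of $\alpha$ and $\alpha'$ is smaller.

Apply $(\mathsf E-\lambda_0)(\mathsf E-\hat\lambda_0)(\mathsf E-\hat\lambda_1)$ to $\bar u$ at $l_*$, as in the proof of Lemma 1. This gives
$$c_1N\lambda_1^{l_*}(\lambda_1-\lambda_0)(\lambda_1-\hat\lambda_0)(\lambda_1-\hat\lambda_1)=O(x\sqrt K).$$
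Therefore
$$|\hat\lambda_1-\lambda_1|+|\hat\rho-\rho|=O\{xK^{-1/2}(K/N)^{-b}\}=O\{x(K/N)^{\beta-b}\}=o(1).\tag{17}$$
It follows that
$$\sqrt k\,(k/N)^b\,|\hat\rho-\rho|=O\{x(k/K)^{1/2+b}\}=o(1).\tag{18}$$

Next, we handle Step 3. Integrating (1) gives
$$\mathbb ET_a(l)=a!\,\gamma^aN\{c_0\lambda_0^l+c_1(1+b)^{-a}\lambda_1^l\}+O\{\nu_l(\nu_l/N)^\beta\},\qquad\operatorname{Var}T_a(l)=O(\nu_l).\tag{19}$$
Fix a large constant $C_3$, and consider the levels with $\nu_l\le C_3k$. By (17), (19) and the bound on $\hat\lambda_0$, the operator $(\mathsf E-\hat\lambda_0)(\mathsf E-\hat\lambda_1)$ maps $\mathbb ET_a(l)$ to
$$O\{kxK^{-1/2}+k(k/N)^\beta\}=o(\sqrt k),$$
uniformly over these levels. By Chebyshev's inequality and a geometric sum, $\max_l|T_a(l)-\mathbb ET_a(l)|=O_P(\sqrt k)$ over the same levels.

Each residue class in Step 2 contains a number within $\sqrt k/m$ of $T_a(l)$. If the values at $l+1$ and $l+2$ have been recovered to this accuracy, the prediction at $l$ has error $O_P(\sqrt k)$, uniformly in $l$. This is negligible compared with the modulus $m\sqrt k$. Moreover, $T_a(L)=T_a(L+1)=0$ with probability tending to one. By downward induction, with probability tending to one,
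$$|\hat T_a(l)-T_a(l)|\le\sqrt k/m\quad\text{for } a=0,1,2 \text{ and all } l\le L \text{ with }\nu_l\le C_3k.\tag{20}$$

Let $l^\circ=\min\{l:T_0(l)\le k\}$. With probability tending to one, $l^\circ$ and $l^\circ-1$ lie in a deterministic set of boundedly many levels with $ck\le\nu_l\le C_3k$. At each such level $T_0(l)$ is binomial with point probabilities $O(k^{-1/2})$, so
$$\mathbb P\{|T_0(l)-k|\le\sqrt k/m\}=O(m^{-1}+k^{-1/2})\to0.$$
Hence $\hat l=l^\circ$ and $\hat k\in[ck,k]$ with probability tending to one. By (20), $\hat\mu_a=T_a(l^\circ)/T_0(l^\circ)+o_P(k^{-1/2})$.

Finally, the event $\{l^\circ=l\}$ depends only on $T_0(l)$ and $T_0(l-1)$. Given this event and $T_0(l)$, the log-excesses over $l$ are i.i.d. Their distribution converges, with all moments, to that of $\gamma Y$, where $Y$ is standard exponential. Put $\vartheta=(c_1/c_0)e^{-\alpha bl}=O\{(k/N)^b\}$. By (19) and the assumption on $k$, their $a$-th moment is
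$$a!\,\gamma^a\big[1+\vartheta\{(1+b)^{-a}-1\}\big]+o(k^{-1/2}).$$
At these moments, up to $o(k^{-1/2})$, the expression $\mu_1-\gamma$ equals $-\gamma\vartheta b/(1+b)$, and $(\mu_2-2\mu_1^2)/(2\mu_1)$ equals $\gamma\vartheta b^2/(1+b)^2$. Since $(1-\rho)/\rho=-(1+b)/b$, the two terms cancel in $\tilde\gamma$. By (17) and (18), replacing $\rho$ by $\hat\rho$ changes the estimator by $o_P(k^{-1/2})$.

The Lyapunov central limit theorem and the delta method now show that $\sqrt{\hat k}(\tilde\gamma-\gamma)$ is asymptotically centered normal, with the variance of
$$\gamma\Big\{(Y-1)-\frac{1-\rho}\rho\Big(\frac{Y^2}2-2Y+1\Big)\Big\}.$$
The two polynomials in $Y$ are orthonormal, so this variance is $\gamma^2\{1+(\rho^{-1}-1)^2\}$. ∎
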